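\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}

\title{An exponential separation between spectrum estimation\\ and tomography with single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the eigenvalues of an arbitrary quantum state be learned with polynomially fewer copies than the state itself? The savings known so far are polylogarithmic in the dimension, and with entangled measurements nothing more is possible. We show that the answer is yes when every qubit is measured separately. In this model, tomography of a $q$-qubit state takes $\widetilde\Theta(10^q)$ copies. We prove that $10^{(1-c\eps)q}$ random Pauli measurements suffice to estimate the spectrum to total variation error $\eps$, and the von Neumann entropy to additive error $\eps$, where $c>0$ is an absolute constant. We also prove that nonadaptive single-qubit spectrum estimation needs $(4\cdot 3^{3/4}-o(1))^q\approx 9.118^q$ copies.

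The upper bound rests on a structural fact. Under any prior, the part of the state that the measurements leave undetermined has negligible odd moments. Positivity bounds this part from below, so it is bounded from above as well. This yields a preconditioner under which $O(1/\eps)$ moments determine the spectrum.
\end{abstract}

\section{Introduction}

Let $\rho$ be an unknown state on $q$ qubits, with dimension $d=2^q$ and eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. In \emph{spectrum estimation} one measures copies of $\rho$ and must output $\widehat\alpha$ with $\dtv(\alpha,\widehat\alpha)\le\eps$ with probability $99\%$. The spectrum determines the entropies of $\rho$, and hence the entanglement between $\rho$ and a purifying system. Tomography solves the problem, but it also learns the eigenvectors. The basic question is how much can be saved by not learning them.

Pelecanos, Tan, Tang, and Wright~\cite{PTTW} obtained the first asymptotic saving. They allow an arbitrary measurement on each copy, a model in which tomography takes $\Theta(d^3)$ copies~\cite{KRT,CHL}, and they save a factor of $(\log d/\log\log d)^4$ at constant $\eps$. A polylogarithmic saving for entangled measurements followed in~\cite{PSTW}. Bakshi, Singh, and Tan~\cite{BST} improved the factor to $\log^4 d$ in both models. For entangled measurements, Fanizza, O'Donnell, and Wadhwa~\cite{FOW} ruled out any polynomial saving, and Wang~\cite{Wan} showed that $\log^4 d$ is optimal. The same is conjectured for single-copy measurements~\cite{BST}.

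All of these algorithms act jointly on the $q$ qubits of a copy. Experiments that estimate entropies often measure each qubit separately, in a random basis~\cite{Bry}. For such \emph{single-qubit measurements}, tomography is possible with $O(10^q/\eps^2)$ copies~\cite{Yu,ADLYa}. Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLYb} proved that $\Omega(10^q/(\sqrt q\,\eps^2))$ copies are necessary for small $\eps$, even with adaptivity. To our knowledge, tomography has been the best method for spectrum estimation in this model.

We show that here the saving is polynomial in $d$, that is, exponential in $q$.

\begin{theorem}[Main result]\label{thm:main}
There are constants $c>0$ and $q_0$ with the following property. For $q\ge q_0$ and $q^{-1/4}\le\eps\le1$, spectrum estimation to error $\eps$ can be solved by measuring
\[
n\le 10^{(1-c\eps)q}
\]
copies, with every qubit measured in an independent, uniformly random Pauli basis.
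\end{theorem}

Nothing is assumed about $\rho$. The theorem concerns copy complexity only: the classical post-processing comes from the minimax theorem, and we do not claim that it is efficient.

\paragraph{Lower bounds.}
The base of the exponential cannot drop much further without adaptivity.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $\eps_0>0$ with the following property. For every $b<4\cdot3^{3/4}=9.118\ldots$ and all large $q$, nonadaptive single-qubit measurements on $b^q$ copies do not suffice for spectrum estimation to error $\eps_0$.
\end{theorem}

The best previous bound we know of is $\Omega(4^q/q^4)$, inherited from~\cite{Wan}. The base $4\cdot 3^{3/4}$ appeared earlier in a lower bound for Pauli tomography~\cite{ADLYa}. At small constant $\eps$, the three models now compare as follows.

\begin{center}
\begin{tabular}{lll}
measurements & tomography & spectrum estimation\\ \hline
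entangled & $\Theta(4^q)$ \cite{OW,HHJ} & $\Theta(4^q/q^4)$ \cite{BST,Wan}\\
single-copy & $\Theta(8^q)$ \cite{KRT,CHL} & $O(8^q/q^4)$ \cite{BST}\\
single-qubit, nonadaptive & $\widetilde\Theta(10^q)$ \cite{Yu,ADLYb} & between $9.118^q$ and $10^{(1-c\eps)q}$
\end{tabular}
\end{center}

\paragraph{Entropy estimation.}
An error of $\eps$ in the spectrum can change the von Neumann entropy $S(\rho)=-\tr(\rho\ln\rho)$ by order $\eps q$. Theorem~\ref{thm:main} therefore does not give the entropy to constant error, but its proof does.

\begin{theorem}[Entropy estimation]\label{thm:entropy}
In the setting of Theorem~\ref{thm:main}, the same measurements suffice to estimate $S(\rho)$ to additive error $\eps$ with probability $99\%$.
\end{theorem}

With entangled measurements, by contrast, estimating the entropy to constant error is cheaper than tomography only by a factor of $\Theta(\log^4 d)$~\cite{CGW,Wan}.

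\paragraph{Organization of the paper.}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bucket} removes the very large eigenvalues, and Section~\ref{sec:noise} analyzes the measurement noise. Section~\ref{sec:envelope}, the core of the proof, constructs the preconditioner. Section~\ref{sec:moments} uses it for moment estimation, and Section~\ref{sec:algorithm} proves Theorems~\ref{thm:main} and~\ref{thm:entropy}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Technical overview}\label{sec:overview}

Write $X=d\rho$, so that the average eigenvalue is $1$. A block of $10^q/L$ copies gives an unbiased estimate $X+W$, where the noise $W$ has eigenvalues of size about $\sqrt L$. We want $L$ to be exponentially large.

\subsection{From bucketing to envelopes}

The method of~\cite{PTTW} projects out the large eigenvalues and estimates the moments of what remains. The normalized $k$-th moment can be estimated with error $L^{O(k)}2^{-\Omega(q)}$, so constant $k$ would allow exponential $L$. However, bucketing finds only the eigenvalues that stand above the noise. The rest fill an interval of length $L^{\Omega(1)}$, on which polynomial approximation needs degree $L^{\Omega(1)}$. This limits $L$ to a polynomial in $q$. Section~9 of~\cite{PTTW} gives evidence that finer bucketing costs as much as tomography.

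We look instead for an \emph{envelope}: a known matrix $R$ with $\tr R\le d$ such that $X\preceq O(1)\cdot R$, in an averaged sense. This asks much less than tomography. By Sylvester's law of inertia, $X$ has as many eigenvalues above $t$ as
\[
V_t=(R+t)^{-1/2}(X+R)(R+t)^{-1/2}
\]
has above $1$. If $R$ is an envelope, the spectrum of $V_t$ essentially lies in an interval of constant length. Polynomials of degree $O(1/\eps)$ then count these eigenvalues accurately enough.

\subsection{Why an envelope can be learned}

By the minimax theorem we may assume that $X$ is drawn from a known prior. Let $M$ be the posterior mean and $H=X-M$. Since $X\succeq0$, the matrix $M^{-1/2}HM^{-1/2}$ has no eigenvalue below $-1$. If its odd moments vanish, its upper tail must balance its lower tail, and so $M$ is an envelope.

The odd moments are small because of the shape of the noise. As observed in~\cite{ADLYb}, the noise is concentrated on Pauli operators of weight about $0.9q$. We call their span the \emph{band}. It has dimension about $3.72^q$, out of $4^q$, and $H$ essentially lies in it. We prove that any matrix product containing two independent noise factors is almost orthogonal to the band. Hence, up to a tiny error, the band component of a low-degree polynomial in $H$ is an affine function of $H$ under the posterior. This gives an integration by parts formula like that of a Gaussian. Each application lowers the degree by two, so an odd moment reduces to first moments, which vanish.

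\paragraph{Related work.}
Estimating moments by multiplying independent unbiased estimates follows~\cite{HKP,PTTW}. The one-qubit estimator in Section~\ref{sec:bucket} is a state-dependent dual frame, a known way to reduce variance~\cite{Inn,Fis}. Exchanging the truth with a posterior sample is the Nishimori identity~\cite{ZK}. Waiting for the posterior to stabilize is the idea behind pinning lemmas~\cite{Mon,RT}. Integrating eigenvalue counts along a matrix pencil is in the spirit of Frenkel's formula for relative entropy~\cite{Fre}. The lower bound uses priors with matching moments, as in~\cite{WY,Wan}, and the second moment method for spiked matrices~\cite{PWBM}.

\subsection{Discussion}

We do not determine the optimal base. In particular, we do not know whether a single base below $10$ works for every constant $\eps$. The constant $c$ in our proof is very small, and the result is asymptotic. Like the first sublinear estimator of Shannon entropy~\cite{Pan}, our estimator is shown to exist by a duality argument, and it would be valuable to find one that runs in time $\mathrm{poly}(d)$. It is also open whether Theorem~\ref{thm:lower} holds for adaptive measurements.

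\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and standard facts}

Let $\tau=\tr/d$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. We write $\|A\|_\infty$ for the operator norm and $\|A\|_{S_p}$ for the unnormalized Schatten norm. The Pauli strings $P$ are orthonormal for $\langle A,B\rangle=\tau(A^\dagger B)$, and $|P|$ is the number of non-identity factors of $P$.

A \emph{scaled state} is a matrix $X\succeq0$ with $\tau(X)=1$. For Hermitian $A$, let $F_A(t)=\tau(\one[A>t])$ be the fraction of eigenvalues above $t$. If $\rho,\rho'$ have spectra $\alpha,\alpha'$, then
\begin{equation}\label{eq:tv}
2\,\dtv(\alpha,\alpha')=\int_0^\infty|F_{d\rho}(t)-F_{d\rho'}(t)|\,dt .
\end{equation}
Besides H\"older's inequality, Weyl's inequalities and Cauchy interlacing, we use the following.
\begin{itemize}
\item \emph{Hoffman--Wielandt.} The sorted eigenvalues of Hermitian $A,B$ satisfy $\frac1d\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\|A-B\|_2^2$.
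\item \emph{Matrix Bernstein}~\cite{Tro}. Let $S_i$ be independent centered Hermitian matrices with $\|S_i\|_\infty\le1$ and $\sum_i\E S_i^2\preceq vI$. Then $\Pr[\|\sum_iS_i\|_\infty\ge t]\le2d\,e^{-t^2/(2v+2t/3)}$.
\item \emph{Clarkson--McCarthy}~\cite{McC}. For $k\ge2$, $\|A+B\|_k^k+\|A-B\|_k^k\le2^{k-1}(\|A\|_k^k+\|B\|_k^k)$.
\item \emph{Jackson's theorem in $L^1$}~\cite[Chapter 7]{DL}. A fixed odd $2\pi$-periodic function of bounded variation is within $O(1/k)$ in $L^1$ of some $\sum_{j=1}^{k-1}c_j\sin j\theta$. Necessarily $|c_j|=O(1)$.
\end{itemize}

\subsection{Random Pauli measurements}

Let $\vec\sigma$ be the triple of Pauli matrices and $\Omega=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$. Measuring one copy of $\rho=X/d$ gives an outcome $u\in\Omega^q$, which records a basis and a sign for each qubit. We write $u\sim X$. Its density with respect to the uniform distribution is
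\[
p_X(u)=\tau\Big(X\bigotimes_{j=1}^q(I+u_j\cdot\vec\sigma)\Big).
\]

\subsection{Parameters}

Throughout Sections~\ref{sec:bucket}--\ref{sec:algorithm}, $q$ is large and $k\ge3$ is an odd integer with $k=O(q^{1/4})$. Set
\[
\gamma=\tfrac1{125},\quad \zeta=e^{-q/10^4},\quad L=\zeta^{-1/(100k)},\quad \Lambda=L^5,\quad N=\lceil10^q/L\rceil,\quad J=[1/L,L^2].
\]
Then $\sqrt\zeta=\Lambda^{-10k}$ and $N\ge9^q$. Since $\ln L=\Omega(q^{3/4})$, we have $\mathrm{poly}(q)\,k^{O(k^2)}=L^{o(1)}$. A \emph{block} consists of $N$ measured copies.

The \emph{band} is $\mathcal B=\{P:\,\big||P|-0.9q\big|\le\gamma q\}$, and $\mathsf B$ is the orthogonal projection onto its span. Under the probability weights $3^{|P|}/10^q$, the weight $|P|$ is $\mathrm{Binomial}(q,0.9)$. So Hoeffding's inequality gives
\begin{equation}\label{eq:band}
\sum_{P\notin\mathcal B}3^{|P|}\le2e^{-2\gamma^2q}\,10^q\le\zeta\,10^q .
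\end{equation}

\section{The bucketing algorithm}\label{sec:bucket}

Single-qubit measurements cannot physically project out the large eigenvalues, so these affect the noise in every sample. We control their effect by tuning the estimator to a reference state.

\subsection{Tuned shadows}

\begin{definition}[Tuned shadow]
Let $X_0$ be a positive definite scaled state. For $u\in\Omega^q$, let $x_j\in\mathbb R^3$ be the Bloch vector of qubit $j$ of $X_0/d$, conditioned on the outcomes $u_1,\dots,u_{j-1}$. Define
\[
y_j=x_j+3(1-x_j\cdot u_j)u_j,\qquad \Xi(u)=\bigotimes_{j=1}^q(I+y_j\cdot\vec\sigma),\qquad C_{PQ}=\E_{u\sim X_0}\,\tau(P\Xi)\tau(Q\Xi).
\]
\end{definition}

\begin{lemma}[Moments of the tuned shadow]\label{lem:shadow}
We have $\|\Xi\|_\infty\le8^q$, and $\E_{u\sim X}\Xi=X$ for every scaled state $X$. Moreover,
\[
C_{PP}\le3^{|P|}\qquad\text{and}\qquad\sum_{P,Q}3^{-(|P|+|Q|)/2}\,C_{PQ}^2\le10^q .
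\]
\end{lemma}

\begin{proof}
The norm bound holds because $|x_j|\le1$ and hence $|y_j|\le7$. For fixed $x$ and uniform $u\in\Omega$, the vector $y=x+3(1-x\cdot u)u$ satisfies $\E y=0$ and $\E(a\cdot u)y=a$ for all $a$. Thus
\[
\E\,(a_0+a\cdot u)(I+y\cdot\vec\sigma)=a_0I+a\cdot\vec\sigma,
\]
whatever $x$ is. Averaging over uniform $u_q,u_{q-1},\dots,u_1$ in this order gives $\E\,p_X(u)\Xi(u)=X$ for tensor products $X$. By linearity it holds for all $X$.

Now let $u\sim X_0$. Given the earlier outcomes, $u_j$ has density $1+x\cdot u_j$, where $x=x_j$. The vector $y_j$ then has mean $x$ and second moment $xx^T+3\,\mathrm{diag}(1-x_a^2)_{a=1}^3$. The diagonal entries are $3-2x_a^2\le3$, so averaging in the same order gives $C_{PP}\le3^{|P|}$.

Let $z_j=(1,3^{-1/4}y_j)\in\mathbb R^4$. Its conditional second moment matrix $c(x)$ satisfies
\[
\|c(x)\|_{S_2}^2=1+\tfrac2{\sqrt3}|x|^2+\tfrac13\Big(27-12|x|^2+|x|^4+3\sum_ax_a^4\Big)\le10-\Big(4-\tfrac2{\sqrt3}-\tfrac43\Big)|x|^2\le10 .
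\]
The sum in the lemma equals $\E\prod_j(z_j\cdot z_j')^2$, where $z'$ comes from an independent $u'\sim X_0$. Given the earlier outcomes in both samples, the $j$-th factor has mean $\tr(c(x_j)c(x_j'))\le10$.
\end{proof}

\subsection{Removing the largest eigenvalues}

\begin{definition}[Bucketing algorithm]\label{def:bucket}
The algorithm uses two blocks.
\begin{enumerate}
\item Let $\widehat p$ be the empirical density of the first block. Choose a scaled state $X'$ with $|\widehat p-p_{X'}|\le(p_{X'}+1)/2$ everywhere, or $X'=I$ if there is none. Tune $\Xi$ to $X_0=(X'+I)/2$.
\item Let $D=10^{-q}\,\E_{u\sim X_0}[\Xi^2+(\mathsf B\Xi)^2]$ and $\Pi_1=\one[D\le L^3]$.
\item Let $\widehat X$ be the average of $\Xi$ over the second block. Output $\Pi=\Pi_1-\one[\Pi_1\widehat X\Pi_1>2L^3]$ and the scaled state $\check X$ closest to $\widehat X$ in $\|\cdot\|_2$.
\end{enumerate}
\end{definition}

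\begin{proposition}[Performance of bucketing]\label{prop:bucket}
Uniformly over scaled states $X$, with probability $1-o(1)$,
\begin{align}
p_X&\le8p_{X_0}, & \Pi X\Pi&\preceq\Lambda I,\label{eq:good}\\
\tau(I-\Pi)&\le3L^{-3}, & \|\check X-X\|_2&\le L^{2/3}.\label{eq:good2}
\end{align}
\end{proposition}

\begin{proof}
There are $6^q$ outcomes and $N\ge9^q$ samples. By Chernoff and union bounds, $X$ itself is an admissible choice in step 1 with probability $1-o(1)$. In that case $p_X+1\le2(\widehat p+1)\le3(p_{X'}+1)\le8p_{X_0}$. Condition on such a first block.

Lemma~\ref{lem:shadow} gives $\tau(D)\le2$, so $\tau(I-\Pi_1)\le2L^{-3}$. The matrix $\Pi_1(\widehat X-X)\Pi_1$ is a sum of independent centered terms of norm at most $2\cdot8^q/N\le1$. Their total variance is at most $8\cdot10^qN^{-1}\Pi_1D\Pi_1\preceq8L^4I$. By matrix Bernstein, the sum has norm at most $L^3$ with probability $1-o(1)$. Then $\Pi X\Pi\preceq3L^3I$. Also, by Weyl's inequality, $\tau(\Pi_1-\Pi)\le F_{\Pi_1X\Pi_1}(L^3)\le L^{-3}$.

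Finally, projection onto a convex set containing $X$ does not increase the distance to $X$. So $\E\|\check X-X\|_2^2\le8\cdot10^q/N\le8L$, and Markov's inequality finishes the proof.
\end{proof}

\section{Products of noise matrices}\label{sec:noise}

Fix the outcomes of the first two blocks, and let $X$ satisfy~\eqref{eq:good}. Put $Z=\Pi X\Pi$, so that $0\preceq Z\preceq\Lambda I$ and $\tau(Z)\le1$. Averaging $\Pi\Xi\Pi$ over a fresh block gives $Z+W$, where $\E W=0$. We compare $W$ with
\[
G=\sqrt{8/N}\;\Pi\,\Xi(u)\,\Pi,\qquad u\sim X_0,
\]
whose law does not depend on $X$. Since $p_X\le8p_{X_0}$, every linear map $\ell$ into a Hilbert space satisfies
\begin{equation}\label{eq:dom}
\E\|\ell(W)\|^2\le\tfrac1N\,\E_{u\sim X}\|\ell(\Pi\Xi\Pi)\|^2\le\E\|\ell(G)\|^2 .
\end{equation}
For a multilinear function of independent noises, \eqref{eq:dom} can be applied to one argument at a time. Define a Hilbert space norm on matrices, and its dual, by
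\[
\|A\|_\circ^2=\|\mathsf B(\Pi A\Pi)\|_2^2+\zeta\|A\|_2^2,\qquad\|Y\|_*=\sup_{\|A\|_\circ\le1}|\tau(YA)| .
\]

\begin{lemma}[Noise bounds]\label{lem:noise}
Let $G_1,G_2,\dots$ be independent copies of $G$.
\begin{enumerate}
\item $\E G^2\preceq\Lambda I$.
\item $\E|\tau(AG)|^2\le\zeta\Lambda\|A\|_2^2$ for every matrix $A$.
\item $\E\|G\|_*^2\le\Lambda$.
\item If $r\ge2$ and $\|A_i\|_\infty\le1$ for all $i$, then $\E\|A_0G_1A_1\cdots G_rA_r\|_\circ^2\le\zeta\Lambda^{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=G'+G''$ with $G'=\sqrt{8/N}\,\Pi(\mathsf B\Xi)\Pi$. Since $\Pi D\Pi\preceq L^3I$, both $\E G^2$ and $\E G'^2$ are at most $8L^4I\preceq\Lambda I$. This proves item 1. It also shows that multiplying a matrix on either side by an independent $G$ or $G'$ increases $\E\|\cdot\|_2^2$ by a factor of at most $\Lambda$.

By Lemma~\ref{lem:shadow}, $\|C\|_\infty\le\|C\|_{S_2}\le30^{q/2}$. So $\E|\tau(AG)|^2\le8L\,(0.3)^{q/2}\|A\|_2^2$, which gives item 2.

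Splitting $\Xi$ along the band and applying Cauchy--Schwarz gives
\[
\|G\|_*^2\le\tfrac8N\big(\|\mathsf B\Xi\|_2^2+\zeta^{-1}\|\Xi-\mathsf B\Xi\|_2^2\big).
\]
By Lemma~\ref{lem:shadow} and~\eqref{eq:band}, the expectation is at most $16L$. This is item 3. The same two facts give $\E\|G''\|_2^2\le8L\zeta$.

For item 4, let $Y$ be the product, and let $Y'$ be obtained from it by replacing $G_1,G_2$ with $G_1',G_2'$. Removing factors from both ends gives $\E\|Y\|_2^2\le\Lambda^r$ and $\E\|Y-Y'\|_2^2\le4\zeta\Lambda^r$. After absorbing $\Pi$ into $A_0$ and $A_r$, it therefore suffices to show $\E\|\mathsf BY'\|_2^2\le\zeta\Lambda^r$.

Let $\omega=4\cdot3^{0.9}/10>1.075$ and $T=10^{-q}\sum_P3^{|P|}P\otimes\overline P$. Then
\begin{equation}\label{eq:trace}
\E\|\mathsf BY'\|_2^2\le3^{-(0.9-\gamma)q}\sum_P3^{|P|}\,\E|\tau(PY')|^2=(3^\gamma/\omega)^q\,\tr\big(T\;\E[Y'\otimes\overline{Y'}]\big).
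\end{equation}
The matrix $T$ is the $q$-th tensor power of a Hermitian matrix with eigenvalues $1,-\frac15,-\frac15,-\frac15$. Hence $\|T\|_{S_3}^3=1.024^q$.

The matrix $\E[Y'\otimes\overline{Y'}]$ is a product of contractions $A_i\otimes\overline{A_i}$, two factors $\mathcal N'=\E[G'\otimes\overline{G'}]$, and $r-2$ factors $\mathcal N=\E[G\otimes\overline G]$. Both $\mathcal N$ and $\mathcal N'$ have operator norm at most $\Lambda$, because $\pm2G\otimes\overline G\preceq G^2\otimes I+I\otimes\overline G^2$. By Lemma~\ref{lem:shadow},
\[
\|\mathcal N'\|_{S_2}^2\le(8/N)^2\,4^q\sum_{P,Q\in\mathcal B}C_{PQ}^2\le(8/N)^2\,4^q\,3^{(0.9+\gamma)q}\,10^q\le\Lambda^2(3^\gamma\omega)^q .
\]
So $\|\mathcal N'\|_{S_3}^3\le\Lambda^3(3^\gamma\omega)^q$. H\"older's inequality now bounds~\eqref{eq:trace} by
\[
(3^\gamma/\omega)^q\,\|T\|_{S_3}\|\mathcal N'\|_{S_3}^2\,\Lambda^{r-2}\le\Lambda^r\big(1.024\cdot3^{5\gamma}/\omega\big)^{q/3}\le\Lambda^r\,(0.996)^{q/3}\le\zeta\Lambda^r.\qedhere
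\]
\end{proof}

\section{Learning an envelope}\label{sec:envelope}

In this section and the next, $X$ is random. It is drawn from a known, finitely supported prior on scaled states satisfying~\eqref{eq:good}, and expectations include this draw.

Group the remaining blocks into \emph{batches} of $k$ blocks. After batch $s$, use fresh randomness to draw a \emph{replica} $Z^{(s)}$ from the posterior law of $Z$. Let $\mathcal F_s$ be generated by the first $s$ batches and replicas, and let $M_s=\E[Z\mid\mathcal F_s]$. The replicas carry no information about $X$ beyond the batches. Consequently,
\begin{equation}\label{eq:swap}
\text{given $\mathcal F_s$ and batch $s+1$, the matrices $Z$ and $Z^{(s+1)}$ are i.i.d.}
\end{equation}

For random matrices $R\succeq0$ and $Y$, define
\[
Y_{R,t}=(R+t)^{-1/2}\,Y\,(R+t)^{-1/2},\qquad[Y]_R=\Big(\E\int_J\|Y_{R,t}\|_k^k\,dt\Big)^{1/k}.
\]
This is a norm in $Y$. The goal of the section is the following.

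\begin{theorem}[Envelope]\label{thm:envelope}
From $L^{o(1)}$ batches one can compute a matrix $R$ with $0\preceq R\preceq\Lambda I$, $\tau(R)\le1$, and $[Z]_R\le11$.
\end{theorem}

\subsection{Integration by parts under the posterior}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $0\le j<k$. Let $A_0,\dots,A_j$ and $M$ be $\mathcal F_s$-measurable, with $\|A_i\|_\infty\le1$ and $0\preceq M\preceq\Lambda I$. Put
\[
H=Z-M,\qquad H'=Z^{(s+1)}-M,\qquad w(Y_1,\dots,Y_j)=A_0Y_1A_1\cdots Y_jA_j .
\]
Write $w_i(Y;Y')$ for $w$ with $Y'$ in slot $i$ and $Y$ in all other slots. Then
\[
\Psi=w(H,\dots,H)-\sum_{i=1}^jw_i(H';H)\qquad\text{satisfies}\qquad\big|\E\,\tau\big((Z-M_{s+2})\Psi\big)\big|\le\Lambda^{-8k}.
\]
\end{lemma}

\begin{proof}
We show that $\Psi$ can be estimated from the data. Call $(\E\|Y\|_\circ^2)^{1/2}$ the \emph{size} of $Y$. Suppose at least two slots of $w$ hold independent fresh noises or copies of $G$, and the others hold $H$. Condition on $X$ and $\mathcal F_s$, and use $\|H\|_\infty\le\Lambda$, \eqref{eq:dom} and item 4 of Lemma~\ref{lem:noise}. This shows that the product has size at most $\delta=\sqrt\zeta\Lambda^k=\Lambda^{-9k}$.

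Batch $s+1$ provides estimates $H+W_1,\dots,H+W_j$. Let $G$ be independent of everything else. Let $\widehat w_i$ be $w$ evaluated on these estimates, except that slot $i$ holds $G$. Expanding $\widehat w_i-w_i(H;G)$ gives fewer than $2^j$ products, each containing $G$ and at least one noise. So it has size at most $2^j\delta$. By~\eqref{eq:swap}, $\widehat w_i-w_i(H';G)$ has the same size. Hence
\begin{equation}\label{eq:deriv}
w_i(H;G)-w_i(H';G)\quad\text{has size at most }2^{j+1}\delta .
\end{equation}

Now let $W_1,\dots,W_j$ denote the noises of batch $s+2$, and set
\[
\widehat\Psi=w(H+W_1,\dots,H+W_j)-\sum_iw_i(H';H+W_i).
\]
This matrix is $\mathcal F_{s+2}$-measurable. The difference $\widehat\Psi-\Psi$ equals $\sum_i\big(w_i(H;W_i)-w_i(H';W_i)\big)$ plus fewer than $2^j$ products with at least two noises. Apply~\eqref{eq:dom} conditionally on $X$ and $\mathcal F_{s+1}$, and then~\eqref{eq:deriv}. It follows that $\widehat\Psi-\Psi$ has size at most $(2j+1)2^j\delta\le4^k\delta$.

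The conditional mean minimizes expected squared error in every Hilbert space norm. Comparing it with the estimate from a single block gives $\E\|Z-M_{s+2}\|_*^2\le\E\|G\|_*^2\le\Lambda$. Since $\E\,\tau((Z-M_{s+2})\widehat\Psi)=0$, Cauchy--Schwarz bounds the quantity in the lemma by $\sqrt\Lambda\,4^k\delta\le\Lambda^{-8k}$.
\end{proof}

\subsection{Odd moments}

The next lemma is where we use that $k$ is odd.

\begin{lemma}[Odd moments are controlled by the drift]\label{lem:odd}
Let $R\succeq0$ be $\mathcal F_s$-measurable and $H=Z-M_s$. Then
\[
\Big|\E\int_J\tau(H_{R,t}^k)\,dt\Big|\le k^k\,[M_{s+k}-M_s]_R\,[H]_R^{k-1}+1 .
\]
\end{lemma}

\begin{proof}
Put $H^{(i)}=Z^{(s+i)}-M_s$ for $i\ge1$. By~\eqref{eq:swap}, $[H^{(i)}]_R=[H]_R$. For $0\le\ell\le(k-1)/2$, a \emph{word of level $\ell$} is a sequence $Y^1,\dots,Y^k$ from $\{H,H^{(1)},\dots,H^{(\ell)}\}$ in which $H$ occurs exactly $k-2\ell$ times. Let $a_\ell$ be the maximum of $|\E\int_J\tau(Y^1_{R,t}\cdots Y^k_{R,t})\,dt|$ over these words, and let $a_{(k+1)/2}=0$. We must bound $a_0$.

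Fix a word of level $\ell$ and $t\in J$. By cyclicity, its trace is $\tau(H\,w(H,\dots,H))$, where $w$ has $j=k-2\ell-1$ slots. The coefficients of $w$ are products of $(R+t)^{-1}$ and the $H^{(i)}$. They are $\mathcal F_{s+\ell}$-measurable and have deterministic norm bounds whose product is at most $(L\Lambda)^k$. In the notation of Lemma~\ref{lem:ibp}, applied at time $s+\ell$ with $M=M_s$ and $H'=H^{(\ell+1)}$,
\[
\tau\big(H\,w(H,\dots,H)\big)=\sum_{i=1}^j\tau\big(H\,w_i(H';H)\big)+\tau\big((M_{s+\ell+2}-M_s)\Psi\big)+\tau\big((Z-M_{s+\ell+2})\Psi\big).
\]
We take expectations, integrate over $J$, and bound the three parts in turn.

In the first part, \eqref{eq:swap} lets us exchange $H$ and $H'$. Each term then becomes a word of level $\ell+1$, so this part is at most $ka_{\ell+1}$. At the last level $j=0$ and the sum is empty.

The second part consists of at most $k$ traces. Each has one letter $M_{s+\ell+2}-M_s$ and $k-1$ letters of norm $[H]_R$. Since $\ell+2\le k$, Jensen's inequality gives $[M_{s+\ell+2}-M_s]_R\le[M_{s+k}-M_s]_R$. By H\"older's inequality this part is at most $k\Delta$, where $\Delta=[M_{s+k}-M_s]_R[H]_R^{k-1}$.

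By Lemma~\ref{lem:ibp}, the third part is at most $L^2(L\Lambda)^k\Lambda^{-8k}\le\Lambda^{-5k}$.

Thus $a_\ell\le ka_{\ell+1}+k\Delta+\Lambda^{-5k}$. Iterating gives $a_0\le\frac32k^{(k-1)/2}(k\Delta+\Lambda^{-5k})\le k^k\Delta+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:envelope}}

We use two properties of the norm. First, if $R'\succeq R/2$ then $[Y]_{R'}\le2[Y]_R$, because $(R'+t)^{-1/2}(R+t)^{1/2}$ has operator norm at most $\sqrt2$. Second, $\int_0^\infty(r/(r+t))^k\,dt=r/(k-1)$, so $\tau(R)\le1$ implies $[R]_R^k\le1/2$.

Suppose that $R$ is known after batch $s_0$, with $0\preceq R\preceq\Lambda I$ and $\tau(R)\le1$. Let $\Phi=[Z]_R$. We will find $R'$ with the same two properties and
\begin{equation}\label{eq:contract}
[Z]_{R'}\le\Phi/2+5 .
\end{equation}

For $s'\ge s\ge s_0$, Jensen's inequality gives $[M_s+M_{s'}]_R\ge2[M_s]_R$ and $[M_{s'}]_R\le\Phi$. The Clarkson--McCarthy inequality then gives
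\[
[M_{s'}-M_s]_R^k\le2^{k}\big([M_{s'}]_R^k-[M_s]_R^k\big).
\]
Let $\eta=(8k)^{-k}$, and sum this over $(2/\eta)^k$ consecutive windows of $k$ batches. The sum telescopes, so some window satisfies $[M_{s+k}-M_s]_R\le\eta\Phi$. The time $s$ depends on the prior but not on the batches.

Set $R'=(R+M_s)/2$ and $H=Z-M_s$. Then $[H]_{R'}\le4\Phi$ and $[M_{s+k}-M_s]_{R'}\le2\eta\Phi$. By Lemma~\ref{lem:odd},
\[
\E\int_J\tau(H_{R',t}^k)\,dt\le(\Phi/2)^k+1 .
\]
Since $Z\succeq0$, we have $H\succeq-2R'$. By monotonicity of eigenvalues, the negative part of $H_{R',t}$ therefore satisfies
\[
\E\int_J\tau\big((H_{R',t})_-^k\big)\,dt\le2^k[R']_{R'}^k\le2^{k-1}.
\]
For odd $k$ we have $|x|^k=x^k+2x_-^k$. Hence $[H]_{R'}^k\le(\Phi/2)^k+1+2^k$, and so $[H]_{R'}\le\Phi/2+3$. Finally, $0\preceq M_s\preceq2R'$ gives $[M_s]_{R'}\le2$. This proves~\eqref{eq:contract}.

Start with $R=I$, for which $\Phi\le\Lambda$. After $\lceil\log_2\Lambda\rceil$ repetitions, $\Phi\le11$. The number of batches used is $O(q)\,k^{O(k^2)}=L^{o(1)}$. \qed

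\section{Moment estimation under an envelope}\label{sec:moments}

Let $R$ be given by Theorem~\ref{thm:envelope}. For either choice of sign, put $Y=Z\pm R$ and $V_t=Y_{R,t}$. Then $\|Y\|_1\le2$, $[Y]_R\le12$, and all eigenvalues of $V_t$ exceed $-1$. Define a measure on $(-1,\infty)$ by
\[
\nu(E)=\E\int_J\tau(\one[V_t\in E])\,dt .
\]
Its $k$-th absolute moment is at most $12^k$. Integrating over $t$ also makes it smooth.

\begin{lemma}[Density bound]\label{lem:density}
Away from $0$, the measure $\nu$ has density at most $2/a^2$ at the point $a$.
\end{lemma}

\begin{proof}
For $a>0$, the matrix $V_t-a$ is congruent to $Y/a-R-t$. By the law of inertia, $F_{V_t}(a)=F_{Y/a-R}(t)$, and so $\int_0^\infty F_{V_t}(a)\,dt=\tau((Y/a-R)_+)$. The map $A\mapsto\tau(A_+)$ is $1$-Lipschitz for $\|\cdot\|_1$. Hence $\nu((a,a'])\le2(1/a-1/a')$ for $0<a<a'$. For negative $a$, apply the same argument to $-Y$.
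\end{proof}

\begin{proposition}[Estimating spectral functions]\label{prop:functions}
With one more batch one can compute functions $f_1,f_2$ on $J$ such that
\[
\E\int_J|f_1(t)-F_Z(t)|\,dt=O(1/k),\qquad\E\int_J\big|f_2(t)-\tau(\ln(1+Z/t))\big|\,dt=O(1/k).
\]
\end{proposition}

\begin{proof}
For $Y=Z+R$, the matrix $V_t-1$ is congruent to $Z-t$. So $F_Z(t)=\tau(g(V_t))$ with $g(a)=\one[a>1]$. For $Y=Z-R$, we have $1+V_t=(Z+t)_{R,t}$. Taking determinants gives
\[
\tau(\ln(1+Z/t))=\tau(\ln(1+R/t))+\tau(V_t)+\tau(g(V_t)),\qquad g(a)=\ln(1+a)-a .
\]
The first term on the right is known. It therefore suffices to estimate the moments of $V_t$ and to approximate each $g$ by a polynomial.

\emph{Moments.} The new batch gives independent estimates $(Y+W_i)_{R,t}$ of $V_t$. For $1\le j\le k$, estimate $\tau(V_t^j)$ by the normalized trace of the product of the first $j$ of them. The error is a sum of fewer than $2^k$ terms $\tau(W_iA)$. Here $A$ is independent of $W_i$ given $X$ and $R$. It is a product of $j$ factors $(R+t)^{-1}$ and $j-1$ factors that are $Y$ or other noises. By~\eqref{eq:dom} and item 1 of Lemma~\ref{lem:noise}, $\E\|A\|_2^2\le L^{2k}(2\Lambda)^{2k-2}\le\Lambda^{4k-1}$. By item 2, each term has root mean square at most $\sqrt\zeta\Lambda^{2k}=\Lambda^{-8k}$. So for a polynomial of degree at most $k$ with coefficients $2^{O(k)}$, the expected estimation error integrated over $J$ is at most $1/L$.

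\emph{Approximation.} Let $x=(2a-95)/97$, which maps $[-1,96]$ onto $[-1,1]$, and substitute $x=\cos\theta$. For both choices of $g$, the function $\theta\mapsto g(a)a^{-2}\sin\theta$ is odd and has bounded variation. For the second choice this holds because $\sin\theta$ vanishes at the logarithmic singularity. Take coefficients $c_j$ from Jackson's theorem, and set
\[
p(a)=a^2\sum_{j=1}^{k-1}c_jU_{j-1}(x),
\]
where $U_{j-1}(\cos\theta)=\sin j\theta/\sin\theta$. This polynomial has degree at most $k$ and coefficients $2^{O(k)}$. Since $g(0)=p(0)=0$, Lemma~\ref{lem:density} gives
\[
\int_{(-1,96]}|g-p|\,d\nu\le2\int_{-1}^{96}\frac{|g(a)-p(a)|}{a^2}\,da=O(1/k).
\]
For $a>96$ we have $1\le x\le a/48$ and $|U_j(x)|\le(2x)^j$. Hence $|g(a)|+|p(a)|=O(k)(a/24)^k$, and this range contributes $O(k)(12/24)^k=O(1/k)$. Finally, $\E\int_J|\tau(g(V_t)-p(V_t))|\,dt\le\int|g-p|\,d\nu$.
\end{proof}

\section{The spectrum and entropy estimators}\label{sec:algorithm}

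\begin{definition}[Estimator for a given prior]
Suppose $X$ is drawn from a known, finitely supported prior on all scaled states.
\begin{enumerate}
\item \textbf{Bucketing.} Run the algorithm of Definition~\ref{def:bucket}. Condition the prior on the two blocks and on~\eqref{eq:good}. If that is impossible, give an arbitrary output.
\item \textbf{Envelope.} Compute $R$ as in Theorem~\ref{thm:envelope} for the conditioned prior.
\item \textbf{Moment estimation.} Compute $f_1,f_2$ as in Proposition~\ref{prop:functions}.
\item \textbf{Output.} Let $\widehat F$ equal $0$ on $(0,1/L)$, $f_1$ on $J$, and $F_{\check X}$ on $(L^2,\infty)$. Output the spectrum of a state $\widehat\rho$ for which $F_{d\widehat\rho}$ is closest to $\widehat F$ in $L^1$. With $\psi(x)=(x+L^2)\ln(x+L^2)-L^2\ln L^2$, also output
\[
\widehat S=\ln d-\tau(\psi(\check X))+\int_Jf_2(t)\,dt .
\]
\end{enumerate}
\end{definition}

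\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:entropy}]
Fix a prior. Apply Propositions~\ref{prop:bucket} and~\ref{prop:functions} and Markov's inequality. With probability at least $0.99$, the bounds~\eqref{eq:good} and~\eqref{eq:good2} hold and both integrals in Proposition~\ref{prop:functions} are $O(1/k)$. We work on this event. Let $\lambda_i$ and $\check\lambda_i$ be the sorted eigenvalues of $X$ and $\check X$. By interlacing,
\begin{equation}\label{eq:interlace}
|F_X(t)-F_Z(t)|\le3L^{-3}\qquad\text{for all }t>0 .
\end{equation}

\emph{The spectrum.} The interval $(0,1/L)$ contributes at most $1/L$ to $\int|\widehat F-F_X|$. By~\eqref{eq:interlace}, $J$ contributes at most $O(1/k)+3/L$. Only the first $d/L^2$ eigenvalues of a scaled state can exceed $L^2$. So by Cauchy--Schwarz and Hoffman--Wielandt, the remaining interval contributes at most
\[
\frac1d\sum_{i\le d/L^2}|\lambda_i-\check\lambda_i|\le L^{-1}\|X-\check X\|_2\le L^{-1/3}.
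\]
Passing from $\widehat F$ to $F_{d\widehat\rho}$ at most doubles the error. By~\eqref{eq:tv}, $\dtv(\alpha,\widehat\alpha)=O(1/k)$.

\emph{The entropy.} We have $S(\rho)=\ln d-\tau(X\ln X)$ and $-x\ln x=\int_0^{L^2}\ln(1+x/t)\,dt-\psi(x)$. By concavity, the range $t<1/L$ contributes at most $\int_0^{1/L}\ln(1+1/t)\,dt=O(q/L)$. For $t\in J$, \eqref{eq:interlace} gives
\[
\big|\tau(\ln(1+X/t))-\tau(\ln(1+Z/t))\big|\le\int_0^d\frac{|F_X(x)-F_Z(x)|}{x+t}\,dx=O(qL^{-3}),
\]
which integrates over $J$ to $O(q/L)$. After subtracting a linear function, $\psi$ has derivative $\ln(1+x/L^2)\le\sqrt x/L$. The linear part cancels because $\tau(X)=\tau(\check X)$, so
\[
|\tau(\psi(X))-\tau(\psi(\check X))|\le\frac1{dL}\sum_i|\lambda_i-\check\lambda_i|\sqrt{\lambda_i+\check\lambda_i}\le\sqrt2\,L^{-1/3}.
\]
Altogether, $|\widehat S-S(\rho)|=O(1/k)$.

\emph{The number of copies.} Choose an odd $k=\Theta(1/\eps)$ so that both errors are at most $\eps/2$. The implied constants are absolute, and $\eps\ge q^{-1/4}$ ensures $k=O(q^{1/4})$. For every prior, the number of copies is at most
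\[
N\cdot L^{o(1)}\le10^q/\sqrt L=10^q\,e^{-q/(2\cdot10^6k)}\le10^{(1-c\eps)q}.
\]

\emph{Removing the prior.} The measurements do not depend on the prior. Round the outputs to fixed finite sets, at a further cost of $\eps/2$. There are then finitely many transcripts and outputs, so the randomized decision rules form a compact polytope. For each state, the success probability is a linear function on this polytope.

Consider a finite set of states. Every prior on it admits a rule with average success probability at least $0.99$. By von Neumann's minimax theorem, one rule has success probability at least $0.99$ on every state in the set. Thus the closed sets of rules that succeed on a given state have the finite intersection property. By compactness, one rule succeeds on all states.
\end{proof}

\section{The lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} for a slightly larger class of algorithms. Each copy may be measured with any POVM whose elements are nonnegative combinations of projectors onto product vectors. The $n$ POVMs are chosen in advance, possibly using shared randomness. After refinement, the $i$-th POVM is described by a probability measure $\mu_i$ on product unit vectors. Its outcome $\phi$ has density $\langle\phi|X|\phi\rangle$ with respect to $\mu_i$.

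Fix $b<4\cdot3^{3/4}$ and $n\le b^q$. For Hermitian $A$, let $\mathcal I(A)=\sum_i\int\langle\phi|A|\phi\rangle^2\,d\mu_i$.

\begin{lemma}[Most directions are poorly measured]\label{lem:split}
There is $\delta=\delta(b)>0$ such that, for any $\mu_1,\dots,\mu_n$, the traceless Hermitian matrices split orthogonally as $\mathcal U\oplus\mathcal V$, where $\dim\mathcal U\le2d^{2-\delta}$ and $\mathcal I(A)\le d^{2-\delta}\|A\|_2^2$ for all $A\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be spanned by the Pauli strings of weight at least $(3/4-\xi)q$, where $\xi>0$ is small. By Hoeffding's inequality its codimension is at most $e^{-2\xi^2q}d^2$. A product vector satisfies $\sum_{|P|=w}\langle\phi|P|\phi\rangle^2=\binom qw$. So the trace of the quadratic form $\mathcal I$ on $\mathcal H$ is at most $n2^{h(1/4+\xi)q}$, where $h$ is the binary entropy.

Since $2^{h(1/4)}=4/3^{3/4}$, we have $b\,2^{h(1/4)}<16$. We can thus choose $\xi$ and $\delta$ so that the trace is at most $d^{4-2\delta}$ and the codimension is at most $d^{2-\delta}$. At most $d^{2-\delta}$ eigenvalues of $\mathcal I$ on $\mathcal H$ exceed $d^{2-\delta}$. Let $\mathcal V$ be the span of the other eigenvectors.
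\end{proof}

Write $\pi_v=|v\rangle\langle v|$. For a Haar random unit vector $v$ and traceless Hermitian $A$,
\begin{equation}\label{eq:haar}
\E|\tau(A\pi_v)|^j\le j!\,\big(2d^{-3/2}\|A\|_2\big)^j\qquad\text{for all }j\ge1 .
\end{equation}
To see this, recall that $\E\pi_v^{\otimes2j}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+2j-1)$. Since $|\tr A^l|\le\|A\|_{S_2}^l$ for all $l\ge1$, we get $\E\langle v|A|v\rangle^{2j}\le(2j)!\,(\|A\|_{S_2}/d)^{2j}$. Now use Cauchy--Schwarz and $\sqrt{(2j)!}\le2^jj!$.

\subsection{Hard to distinguish ensembles}

Stieltjes gave two distinct laws on $[0,\infty)$ with the same moments of every order (see~\cite{Sch}). Rescale them to have mean $1$. Their integrals of some $1$-Lipschitz function differ by an absolute constant $c_0>0$. By the Richter--Tchakaloff theorem~\cite{Sch}, the integrals of finitely many integrable functions can be reproduced by a finitely supported law. So for $K=\lceil16/\delta\rceil$ there are finitely supported laws $\nu_0,\nu_1$ on $[0,\infty)$ with mean $1$, equal first $K$ moments, and Wasserstein distance $W_1(\nu_0,\nu_1)\ge c_0$.

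Let $\theta\le1/8$ be a small absolute constant, $m=\lfloor\theta d\rfloor$, and $\beta=\theta^{3/2}$. For $e\in\{0,1\}$, ensemble $e$ is
\[
X=I+\sum_{i=1}^m\lambda_i\Big(\pi_{v_i}-\frac Id\Big)+\beta\Gamma,\qquad\Gamma=\frac1d\sum_{P\ne I}g_PP .
\]
Here $\lambda_i\sim\nu_e$, the $v_i$ are Haar random, the $g_P$ are standard Gaussians, and all are independent. The matrix $\Gamma$ is a traceless GUE matrix. Except with probability $e^{-\Omega(d)}$, we have $\|\Gamma\|_\infty\le3$ and $\sum_i\lambda_i\le d/4$, so $X$ is a scaled state. If it is not one, replace it by $I$.

\begin{lemma}[The spectra differ]\label{lem:sep}
If $\theta$ is small enough, then for large $q$ a spectrum estimator with error $\eps_0=c_0\theta/10$ identifies the ensemble with probability at least $0.9$.
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $\sum_i\lambda_i\pi_{v_i}$ are those of the $m\times m$ matrix $(\sqrt{\lambda_i\lambda_j}\langle v_i|v_j\rangle)$. Its off-diagonal part has expected squared $S_2$ norm at most $m^2/d$. By Hoffman--Wielandt, its eigenvalues are within expected $\ell_1$ distance $\theta^{3/2}d$ of the sorted $\lambda_i$.

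Hence the eigenvalue distribution of $X$ is within expected $W_1$ distance $O(\theta^{3/2})+o(1)$ of $(1-\theta)\delta_0+\theta\nu_e$, shifted by $1-\theta$. The implied constant is absolute. These two laws are at distance at least $c_0\theta$. For small $\theta$, the eigenvalue distribution is within $c_0\theta/5$ of its law with probability $0.99$. By~\eqref{eq:tv}, the estimator adds at most $2\eps_0=c_0\theta/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:sep}, it suffices to show that the two ensembles give transcripts at total variation distance $o(1)$. The ensembles do not depend on the measurements, so we may fix $\mu_1,\dots,\mu_n$. Let $\mathsf U,\mathsf V$ be the orthogonal projections onto the spaces of Lemma~\ref{lem:split}. We change the laws of the $\lambda_i$ from $\nu_0$ to $\nu_1$ one at a time, and show that each of the $m$ changes costs $O(d^{-2})$. Constants may now depend on $b$.

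Let $(\lambda,v)$ be the term being changed. Condition on the other $m-1$ terms, and let $S$ be $I$ plus their sum. Except with probability $e^{-\Omega(d)}$, we have $S\succeq\frac34I$. Write
\[
X=S+\Gamma'+\lambda\mathsf V\pi_v,\qquad\Gamma'=\beta\Gamma+\lambda\mathsf U\pi_v .
\]
Call $v$ \emph{typical} if $\|\mathsf U\pi_v\|_2\le d^{-1/2-\delta/4}$. Expand $\|\mathsf U\pi_v\|_2^2$ in an orthonormal basis of $\mathcal U$. By~\eqref{eq:haar} and Minkowski's inequality, its $L^j$ norm is $O_j(d^{-1-\delta})$. Markov's inequality with $j\ge4/\delta$ shows that $v$ is typical with probability $1-O(d^{-2})$. For typical $v$ we have $\|\mathsf U\pi_v\|_\infty\le d^{-\delta/4}$.

So the event that $v$ is typical and $\|\Gamma'\|_\infty\le1/4$ has probability $1-O(d^{-2})$. On this event $X\succeq0$, and
\[
X=\tfrac12(2S+2\Gamma'-I)+\tfrac12(I+2\lambda\mathsf V\pi_v),
\]
where $2S+2\Gamma'-I$ is a scaled state determined by $\Gamma'$.

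Consider the signed measure on $(\Gamma',\phi_1,\dots,\phi_n)$ that is the product of the law of $\beta\Gamma+\lambda\mathsf U\pi_v$ and the measures $(1+2\lambda\langle\phi_i|\mathsf V\pi_v|\phi_i\rangle)\,d\mu_i$. Each factor has total mass $1$. Let $f_{\lambda,v}$ be its density with respect to the same product at $\lambda=0$, and let
\[
\overline f_e=\E_{\lambda\sim\nu_e,\,v}\big[\one[v\text{ typical}]\,f_{\lambda,v}\big].
\]
Apply the following operation. Discard the sample if $\|\Gamma'\|_\infty>1/4$. Otherwise replace each $\phi_i$, independently with probability $1/2$, by an outcome of the $i$-th measurement on $2S+2\Gamma'-I$. This maps $\overline f_e$ to the law of the transcript restricted to the event above, and it does not increase the $L^1$ norm of a signed measure. It therefore suffices to prove $\|\overline f_0-\overline f_1\|_{L^2}=O(d^{-2})$.

Direct integration gives $\langle f_{\lambda,v},f_{\lambda',v'}\rangle=e^{\lambda\lambda'\kappa_0}\prod_{i=1}^n(1+\lambda\lambda'\kappa_i)$, where
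\[
\kappa_0=\frac{d^2}{\beta^2}\langle\mathsf U\pi_v,\mathsf U\pi_{v'}\rangle,\qquad\kappa_i=4\int\langle\phi|\mathsf V\pi_v|\phi\rangle\langle\phi|\mathsf V\pi_{v'}|\phi\rangle\,d\mu_i .
\]
Let $\kappa=\sum_{i\ge0}\kappa_i$. The coefficient of $(\lambda\lambda')^j$ in the inner product consists of some of the terms in the expansion of $\kappa^j/j!$. Every such term is a positive semidefinite kernel in $(v,v')$, so its integral over independent typical $v,v'$ is nonnegative. Hence
\[
\|\overline f_0-\overline f_1\|_{L^2}^2\le\sum_{j>K}\big(\E_{\nu_0}\lambda^j-\E_{\nu_1}\lambda^j\big)^2\;\frac{\E\big[\one[v'\text{ typical}]\,|\kappa|^j\big]}{j!}.
\]
For fixed typical $v'$, we have $\kappa=\tau(A\pi_v)$ with $A$ traceless. By Lemma~\ref{lem:split} and $\|\pi_{v'}\|_2=d^{-1/2}$,
\[
\|A\|_2\le\beta^{-2}d^{3/2-\delta/4}+4d^{3/2-\delta}=O(d^{3/2-\delta/4}).
\]
The laws $\nu_e$ have bounded support, so by~\eqref{eq:haar} the series is at most $\sum_{j>K}O(d^{-\delta/4})^j=O(d^{-4})$. This completes the proof. \qed

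\end{document}
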